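# How Many Metainductivists Can Be Optimal? The Exact Limit of Collective Metainduction

Claude

*Autonomous unpublished manuscript*

In discrete prediction games no deterministic method is access optimal. Schurz's remedy is a collective of $k$ metainductivists whose average success is nearly optimal. This article asks how many members of a collective can be optimal in the strict sense. It is shown (i) that with $m$ candidate methods the answer is exactly $\lfloor k/m\rfloor$, for every nondegenerate loss function and even if success is shared in fixed proportions, (ii) that with two methods a family of coalitions can be guaranteed to contain a coalition of optimal members if and only if its load is at most $1/2$, and (iii) that the optimal members cannot be guaranteed a weighted majority but can be guaranteed a majority in an indirect vote, for which the number of tiers needed is logarithmic in $m$.

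**1. Introduction.** The metainductive answer to Hume's problem rests on an optimality theorem (Schurz 2008, 2019). An agent who predicts a suitably weighted average of the accessible methods is, in every possible world, at least as successful in the long run as the best of them. This property is called *access optimality*. The theorem presupposes that averages are admissible predictions. If the agent has to say either 0 or 1, the world may always do the opposite, while one of the two constant methods is right at least half of the time (Cover 1967). Randomization helps only if the world cannot react to the agent's random choice, and a reply to the skeptic may not assume this.

Schurz (2021, sec. 2) therefore turns to a *collective* of $k$ deterministic metainductivists. With $q$ possible predictions, their average long-run success falls short of the best method's by at most $(q-1)/(2k)$. He anticipates the objection that an average justifies no individual, and he answers it by letting the members share their success equally. But sharing leaves the shortfall in place and gives every member a part of it. This suggests a question. If the collective organized itself differently, how many of its members could be guaranteed a vanishing shortfall?

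One strategy involves no induction at all. Divide the members into $m$ nearly equal groups, one for each candidate method, and let each group copy its method forever. At every time at least $\lfloor k/m\rfloor$ members then have exactly the success of the best method. I call this *blind copying*. One would expect a collective that learns from track records to do better. The main result of this article is that it cannot. Against every collective there is a world in which, again and again, all but $\lfloor k/m\rfloor$ members simultaneously trail the best method by an amount proportional to the elapsed time.

Earlier work concerns either a single forecaster (Littlestone and Warmuth 1994; Filmus et al. 2023) or the average performance of a team (Schurz 2021; Cosson and Massoulié 2024). I know of no published result that settles the present question even for three members and two methods. The usual arguments do not reach it. Fair coin tosses force a regret of order $\sqrt n$ after $n$ rounds, which is compatible with optimality. Nor can the victims be named in advance, since any $m$ named members can save one of their number by copying one method each. Finally, the collective's goal is not convex. So Blackwell's (1956) criterion for convex goals does not apply, and the general criterion (Spinat 2002) replaces the question by one about the existence of an invariant set.

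Section 2 sets out the framework. Section 3 proves a bound on the total weight of the optimal members, from which section 4 derives their exact number. Section 5 shows that learning does help if it matters which members are optimal, and it applies this to majority rules.

**2. Collectives in Discrete Prediction Games.** Let Val be a finite set of events and $\mathrm{Val}_{\rm pred}$ a set of $q$ possible predictions. Prediction $p$ earns $\mathrm{score}(p,e)=1-\mathrm{loss}(p,e)\in[0,1]$ when event $e$ occurs. Schurz's discrete games are the case $\mathrm{Val}_{\rm pred}=\mathrm{Val}$. Probability forecasts of a fixed finite accuracy are covered as well. We assume throughout that the loss is *nondegenerate*: no prediction has maximal score for every event. (Otherwise everyone is optimal by always making that prediction.)

There are $m\ge2$ methods $P_1,\dots,P_m$ and $k$ members $C_1,\dots,C_k$. In each round the methods announce their predictions, then the members announce theirs, and then the event occurs. A *game* specifies the methods' predictions and the event for every round. A *history* does so for finitely many rounds. $\mathrm{Suc}_n(P)$ is the total score of player $P$ after $n$ rounds.

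> **Definition 1.** A *collective* consists of a strategy and a sharing scheme.
>
> 1.1. The *strategy* is any function that determines the members' predictions from the history and the methods' present predictions.
>
> 1.2. The *sharing scheme* is a fixed nonnegative $k\times k$ matrix $S$ whose rows sum to 1. The *income* of $C_i$ is $\mathrm{Inc}_n(C_i)=\sum_l S_{il}\,\mathrm{Suc}_n(C_l)$.
>
> 1.3. The *regret* of $C_i$ is $\mathrm{Reg}_n(C_i)=\max_j\mathrm{Suc}_n(P_j)-\mathrm{Inc}_n(C_i)$, and her *regret rate* is $\mathrm{reg}_n(C_i)=\mathrm{Reg}_n(C_i)/n$.

The identity matrix means no sharing, and $S_{il}=1/k$ means equal sharing. No limit is placed on memory, computation, or communication.

> **Definition 2.** Let $\mathcal F$ be a nonempty family of nonempty subsets of $\{1,\dots,k\}$, called *winning coalitions*. A collective *meets* $\mathcal F$ for $m$ methods if in every game
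> $$\limsup_{n\to\infty}\ \min_{A\in\mathcal F}\ \max_{i\in A}\ \mathrm{reg}_n(C_i)\le0 .$$
> It is *$s$-optimal* if it meets the family of all coalitions of size $s$.

Thus, $s$-optimality says that the $s$th best income is access optimal. Who the best $s$ members are may depend on the world and may change over time. The two known results that serve as our points of comparison are the following.

> **Theorem 1** (Schurz 2021, theorems 1 and 3).
>
> 1.1. If events and predictions range over $[0,1]$ and the loss is $|p-e|$, the exponentially weighted metainductivist eMI has $\limsup_n\mathrm{reg}_n(\mathrm{eMI})\le0$ in every game.
>
> 1.2. If $\mathrm{Val}_{\rm pred}=\mathrm{Val}$ has $q$ elements, there is a collective with equal sharing such that $\limsup_n\mathrm{reg}_n(C_i)\le(q-1)/(2k)$ for every member in every game.

**3. The Weight of the Optimal Members.** We first show that every nondegenerate loss contains a binary choice on which any disagreement with the methods can be punished. Functions of predictions are extended to probability distributions over predictions by taking expectations.

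> **Lemma 1.** There are predictions $p^+$ and $p^-$, a function $b:\mathrm{Val}_{\rm pred}\to[-1,1]$ with $b(p^\pm)=\pm1$, and a constant $\lambda>0$ such that
> $$\max_e\,[\mathrm{score}(\mu,e)-\mathrm{score}(\nu,e)]\ge\lambda\,|b(\mu)-b(\nu)|$$
> for every distribution $\mu$ on $\{p^+,p^-\}$ and every distribution $\nu$ on $\mathrm{Val}_{\rm pred}$.

*Proof.* Let $\sigma_p\in\mathbb R^{\rm Val}$ be the score vector of $p$. Let $K$ be the polyhedron of all vectors lying coordinatewise below some mixture of score vectors. It contains no line, and its vertices are score vectors. If it had only one vertex, that vertex would dominate every score vector, contrary to nondegeneracy. The vertices of a polyhedron are connected by its bounded edges, so $K$ has a bounded edge $[\sigma_{p^-},\sigma_{p^+}]$.

Choose a linear functional $\rho$ whose set of maximizers in $K$ is this edge. Since the edge is bounded, all coordinates of $\rho$ are positive, and we normalize them to sum to 1. Write $\sigma_{p^\pm}=o\pm\xi$. Then $\xi\ne0$ and $\rho\cdot\xi=0$. Hence, for some $\beta>0$, $\xi$ has a coordinate $\ge\beta$ and a coordinate $\le-\beta$.

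If $\sigma_p$ lies on the edge, define $b(p)$ by $\sigma_p=o+b(p)\xi$. For all other $p$, put $b(p)=0$ and choose a common $\gamma>0$ with $\rho\cdot(o-\sigma_p)\ge\gamma$. Let $\omega$ be the $\nu$-probability of these other predictions. The vector of score differences is
$$D=(b(\mu)-b(\nu))\,\xi+\sum_{p\text{ off the edge}}\nu(p)\,(o-\sigma_p).$$
Therefore $\max_eD(e)\ge\beta|b(\mu)-b(\nu)|-\omega$, and also $\max_eD(e)\ge\rho\cdot D\ge\gamma\omega$. Eliminating $\omega$ gives the claim with $\lambda=\beta\gamma/(1+\gamma)$. QED

Now give the members weights $\pi_i\ge0$ that sum to 1, and fix $\alpha>1$. We compare the methods' records $x\in\mathbb R^m$ with the members' records $y\in\mathbb R^k$ by the function
$$\varphi(x,y)=\frac1\alpha\ln\Big(\frac1m\sum_j\exp(\alpha x_j)\Big)-\ln\sum_i\pi_i\exp(y_i).$$
Each term is the familiar potential of exponential weighting (Cesa-Bianchi and Lugosi 2006, chap. 2). Their comparison is modeled on Shtarkov's (1987) bound for coding with several sources. Let $u_j\propto\exp(\alpha x_j)$ and $w_i\propto\pi_i\exp(y_i)$ be the corresponding probability vectors. For a direction $v=(a,b)\in\mathbb R^m\times\mathbb R^k$, put $\bar a=\sum_ju_ja_j$ and $\bar b=\sum_iw_ib_i$. Differentiation gives
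$$\partial_v\varphi=\bar a-\bar b,\qquad \partial_v^2\varphi=\alpha\operatorname{Var}_u(a)-\operatorname{Var}_w(b).\tag{1}$$

> **Lemma 2.** Suppose $a_j=1$, all other coordinates of $a$ are $-1$, and $b\in[-1,1]^k$. Then at every point
> $$\partial_v^2\varphi\ge4(\alpha-1)\,u_j(1-u_j)-2\,|\partial_v\varphi| .$$

*Proof.* We have $\operatorname{Var}_u(a)=1-\bar a^2=4u_j(1-u_j)$ and $\operatorname{Var}_w(b)\le1-\bar b^2$. By (1), $\partial_v^2\varphi\ge(\alpha-1)(1-\bar a^2)+\bar b^2-\bar a^2$, and $|\bar b^2-\bar a^2|\le2|\bar a-\bar b|$. QED

By lemma 1, the world can raise $\varphi$ at a steady rate unless the collective finds a response along which the slope of $\varphi$ is almost zero. Along any one history it may keep finding such responses. The idea of the proof is to give the players small random head starts and to maximize $\varphi$ over *all* histories. Lemma 2 says that a slope near zero is increasing, and this property survives taking a maximum. So each response has a small slope only for a thin set of head starts, and the collective has only finitely many responses.

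Random head starts go back to Hannan (1957), who used them on the forecaster's side. Their role here is closer to Jensen's (1988) perturbation of maximum points. The underlying contest, in which one side picks a direction and the other its sign, is a balancing game in the sense of Spencer (1977).

> **Theorem 2** (weight of the optimal members). Let $0<\delta\le1/2$ and
> $$c=\frac{\lambda\,\delta^4}{15360\,(m+k)\,m^2\,(\ln m)^2\,q^k}.$$
> There is an $n_0$ such that for every collective and every weighting $\pi$:
>
> 2.1. Short run: For every $n\ge n_0$ there is a history of length $n$ after which the members with $\mathrm{reg}_n<c$ have total weight less than $\exp(\delta)/m$.
>
> 2.2. Long run: There is a game in which, for infinitely many $n$, the members with $\mathrm{reg}_n<c/2$ have total weight less than $\exp(\delta)/m$.

*Proof.* Put $d=m+k$ and
$$\alpha=1+\frac{\delta}{4\ln m},\qquad h=\frac\delta{16},\qquad \kappa=\frac{\delta^2}{4m\ln m},\qquad \eta=\frac{\kappa h}{6\,d\,m\,q^k}.$$
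Then $c=\delta\lambda\eta/(40\ln m)$. Let $n\ge n_0=5\ln m/(\lambda\eta)^2$ and $\tau=5\ln m/(\lambda\eta n)$. Thus,
$$\tau\le\lambda\eta,\qquad \tau cn=\delta/8 .$$

Suppose that 2.1 fails for this $n$. Any shorter history can be extended to length $n$ without lowering anyone's regret: repeat one event, and let all methods make a best prediction for it. Hence:

(∗) After every history of length at most $n$, the members with $\mathrm{Reg}<cn$ have total weight at least $\exp(\delta)/m$.

For a history $H$, let $z(H)\in\mathbb R^d$ list the methods' total scores and the members' incomes. For $0\le t\le n$ and a vector of head starts $\theta\in Q=[0,h]^d$, define
$$W_t(\theta)=\max\{\varphi(\theta+\tau z(H)) : H\text{ has length at most }t\}.$$
This is a maximum over finitely many histories, and it is nondecreasing in $t$. We show that its mean over $Q$ grows faster than (∗) permits.

*Step 1: Bounds at a maximizing history.* Fix $t$. Let $H(\theta)$ be the first maximizing history in some fixed enumeration. Let $(x,y)=\theta+\tau z(H(\theta))$, and let $j=j(\theta)$ be the first index at which $x$ is largest. Then $u_j\ge1/m$, and the first term of $\varphi$ equals $x_j-\alpha^{-1}\ln(mu_j)$.

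By (∗), members of total weight at least $\exp(\delta)/m$ satisfy $y_i\ge x_j-\tau cn-h=x_j-3\delta/16$. Also $W_0(\theta)=\varphi(\theta)\ge-h$. Therefore
$$-\frac{\delta}{16}\le W_0(\theta)\le W_t(\theta)\le\ln m-\frac{13\delta}{16}-\frac1\alpha\ln(mu_j).$$
This has two consequences. First,
$$W_t(\theta)-W_0(\theta)\le\ln m.\tag{2}$$
Second, $\ln u_j\le(\alpha-1)\ln m-3\alpha\delta/4\le-\delta/2$. Thus $1-u_j\ge\delta/4$, and so
$$4(\alpha-1)\,u_j(1-u_j)\ge\kappa.\tag{3}$$

*Step 2: One more round.* Let $t<n$. After $H(\theta)$, let $P_j$ predict $p^+$ and all other methods $p^-$. The strategy determines the members' predictions $p_1,\dots,p_k$. Define $v(\theta)=(a,b)$, with $a$ as in lemma 2 and $b_i=\sum_lS_{il}\,b(p_l)$. There are at most $mq^k$ possible values of $v(\theta)$. Call $\theta$ *flat* if $|\partial_{v(\theta)}\varphi(x,y)|<\eta$. All these choices are Borel functions of $\theta$.

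Suppose that $\theta$ is not flat. Apply lemma 1 with $\mu$ giving probability $u_j$ to $p^+$ and with $\nu$ obtained by choosing $p_l$ with probability $\sum_iw_iS_{il}$. Then $b(\mu)=\bar a$ and $b(\nu)=\bar b$. So there is an event for which the resulting increment $\Delta\in[0,1]^d$ of $z$ satisfies $\partial_\Delta\varphi(x,y)\ge\lambda\eta$. By (1), $\partial_\Delta^2\varphi\ge-1$ everywhere. Extending $H(\theta)$ by this round gives
$$W_{t+1}(\theta)\ge W_t(\theta)+\tau\lambda\eta-\frac{\tau^2}2\ge W_t(\theta)+\frac{\tau\lambda\eta}2.\tag{4}$$

*Step 3: At most half of $Q$ is flat.* Fix a possible value $v$, and let $Z$ be the set of flat $\theta$ with $v(\theta)=v$. Consider a line $r\mapsto\theta_0+rv$. Since $|v_1|=1$, it lies in $Q$ for an interval $I$ of values of $r$ whose length is at most $h$. Let $Z'\subseteq I$ be the set of values for which it lies in $Z$, and put $f(r)=W_t(\theta_0+rv)$.

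The function $f$ is the maximum of finitely many real-analytic functions of $r$. Any two of these are identical or agree at only finitely many points of $I$. Apart from finitely many points, therefore, $f$ coincides locally with the function belonging to the selected history. At the exceptional points $f'$ can jump only upward. By lemma 2, $f''\ge-2|f'|$ almost everywhere on $I$. By lemma 2 and (3), almost everywhere on $Z'$ we have both $|f'|<\eta$ and $f''\ge\kappa-2|f'|$.

Let $g=\max(-\eta,\min(\eta,f'))$. This function is piecewise Lipschitz, and its jumps are upward. Almost everywhere, its derivative is $f''$ where $|f'|<\eta$ and 0 elsewhere. Since $g$ takes values in $[-\eta,\eta]$,
$$2\eta\ge\int_{\{r\in I:\,|f'(r)|<\eta\}}f''(r)\,dr\ge\kappa\,|Z'|-2\eta h .$$
So $Z'$ has measure at most $3\eta/\kappa$.

Lines in direction $v$ enter $Q$ through at most $d$ faces, each of area $h^{d-1}$. For the face perpendicular to coordinate $l$, the map $(\theta_0,r)\mapsto\theta_0+rv$ has Jacobian $|v_l|\le1$. Hence
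$$\frac{\operatorname{vol}(Z)}{\operatorname{vol}(Q)}\le\frac{3d\eta}{\kappa h}=\frac1{2mq^k}.$$
Summing over the possible values of $v$ completes this step.

*Step 4: Conclusion.* By (4) and step 3, the mean of $W_t$ over $Q$ increases by at least $\tau\lambda\eta/4$ in each round. So the mean of $W_n-W_0$ is at least $n\tau\lambda\eta/4=(5/4)\ln m$. This contradicts (2) and proves 2.1.

For 2.2, take any history of length $t$ and apply 2.1 to the strategy that the collective follows afterward. A member whose regret within the next $n$ rounds is at least $cn$ has total regret at least $cn-t$. For large $n$ this exceeds $c(t+n)/2$. Repeating the construction infinitely often yields the required game. QED

The methods in this game are fixed sequences of predictions, so no clairvoyant is needed. Moreover, for fixed $n$ the contest is a finite game of perfect information. Since no strategy of the collective avoids the outcome in 2.1, backward induction gives the world a strategy that forces it against every sequence of responses. The bound therefore holds for randomizing members too, if the event may depend on their announced predictions.

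**4. The Number of Optimal Members.** Giving all members the same weight answers the opening question.

> **Theorem 3** (optimality of blind copying). Let $m\ge2$ and $1\le s\le k$.
>
> 3.1. An $s$-optimal collective exists if and only if $s\le\lfloor k/m\rfloor$.
>
> 3.2. If $s>k/m$, then for every collective there is a game in which the $s$th smallest regret rate is infinitely often at least $\lambda/(6\cdot10^6\,k^8q^k)$.
>
> 3.3. For binary events and predictions with loss $|p-e|$, the factor $2^{-k}$ in 3.2 cannot be improved: some collective has $\limsup_n\mathrm{reg}_n(C_i)\le1/(2^{k+1}-2)$ for every member in every game.

*Proof.* Blind copying without sharing gives the "if" part of 3.1. The "only if" part follows from 3.2.

For 3.2 we may assume $m\le k+1$, since any further methods can duplicate $P_1$. Take $\pi_i=1/k$ and $\delta=1/(2k)$. Because $sm\ge k+1$, any $s$ members have weight at least $(1+1/k)/m\ge\exp(\delta)/m$. By 2.2 there is a game in which, infinitely often, fewer than $s$ members have regret rate below $c/2$. The stated bound follows from $m+k\le3k$, $m^2\le4k^2$, and $(\ln m)^2\le k$.

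For 3.3 let $S_{il}=2^{l-1}/(2^k-1)$ for all $i$. Round eMI's prediction to the nearest fraction $N/(2^k-1)$, and let $C_l$ announce the binary digit of $N$ that has value $2^{l-1}$. For a binary event the score is affine in the prediction, so each member's income is the score of the rounded prediction. Rounding costs at most $1/(2^{k+1}-2)$ per round. Now apply 1.1. QED

There is thus no intermediate case. Either $s$ members can be guaranteed no regret at all, without any learning, or the regret of the $s$th best can be made to grow linearly. In particular, the median member of a collective of odd size is never access optimal.

Theorem 3 also locates the contribution of cooperation. Equal sharing brings every member within $(q-1)/(2k)$ of optimality, and theorem 3 leaves that guarantee intact. But no fixed scheme of sharing adds a single strictly optimal member to those that blind copying provides. Equal sharing provides none, since it makes all incomes the same. And if the pool of methods grows without bound, as in Schurz (2021, sec. 3), it eventually outnumbers any fixed collective, which then cannot guarantee even one optimal member.

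**5. Winning Coalitions of Optimal Members.** Suppose the collective has a constitution, and we want those with optimal records to form a winning coalition under it. Blind copying achieves this if there are $m$ pairwise disjoint winning coalitions. Under a reasonable voting rule there are not even two. It turns out that disjointness is not needed. The relevant quantity is one that Naor and Wool (1998) introduced for quorum systems.

> **Definition 3.** The *load* of $\mathcal F$ is the least number $L$ for which some probability distribution over $\mathcal F$ includes each member with probability at most $L$.

By the minimax theorem, the load equals $\max_\pi\min_{A\in\mathcal F}\sum_{i\in A}\pi_i$. The minimum in definition 3 is attained by a rational distribution. So if the load is at most $1/2$, there is a list $A_1,\dots,A_M$ of winning coalitions, possibly with repetitions, in which each member occurs at most $M/2$ times. For two methods, the entries of such a list can take turns at imitating the best.

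> **Definition 4** (rotation). One method is the *incumbent*, and one entry of the list is *on duty*. Both are chosen arbitrarily at the start. Each entry has a *burden*, initially 0. There is no sharing.
>
> 4.1. The members on duty copy the incumbent. All other members copy the other method.
>
> 4.2. Suppose that after some round the other method leads by $\ell>0$. It then becomes the incumbent, and $\ell$ is added to the burden of the entry on duty. Next, an entry with least burden is put on duty, and $\ell$ is added to its burden too.

For more methods we compose families. In $\mathcal G[\mathcal F]$, each member of the collective for $\mathcal G$ is replaced by a *district*, which is a copy of the collective for $\mathcal F$. A coalition wins if the districts in which it includes an $\mathcal F$-coalition include a $\mathcal G$-coalition. We say that a family is met *with bound $B$* if, without sharing, in every game and at every time some winning coalition consists of members with $\mathrm{Reg}_n\le B$.

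> **Theorem 4** (load criterion).
>
> 4.1. If some collective meets $\mathcal F$ for $m$ methods, the load of $\mathcal F$ is at most $1/m$.
>
> 4.2. For $m=2$ this condition is also sufficient. Rotation meets $\mathcal F$ with bound $N$, the largest number of occurrences of a member in the list.
>
> 4.3. If $\mathcal G$ is met with bound $B$ for $m$ methods and $\mathcal F$ with bound $B'$ for $m'$ methods, then $\mathcal G[\mathcal F]$ is met with bound $B+B'$ for $mm'$ methods.

*Proof.* If the load exceeds $1/m$, there are $\pi$ and $\delta\in(0,1/2]$ such that every winning coalition has weight at least $\exp(\delta)/m$. By 2.2 there is a game in which, infinitely often, each winning coalition has a member with regret rate at least $c/2$. This proves 4.1.

For 4.2, note that every lead $\ell$ in definition 4 is at most 1. An entry has least burden when it goes on duty, and it receives at most 2 during its term. The least burden never decreases. So at any time the burden of entry $r$ can be written as $b_0+\varepsilon_r$, with $b_0\ge0$ and $0\le\varepsilon_r\le2$.

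Let $D_i$ be the total score of the method to which $C_i$ is now assigned, minus her own total score. It changes only at a handover. If $A$ is the outgoing and $A'$ the incoming entry, it changes by
$$\ell\,\big(\mathbf 1_A(i)+\mathbf 1_{A'}(i)-1\big)=\ell\,\big(\mathbf 1_A(i)-\tfrac12\big)+\ell\,\big(\mathbf 1_{A'}(i)-\tfrac12\big).$$
Suppose $C_i$ occurs in $N_i\le M/2$ entries. Summing over the handovers gives
$$D_i=\sum_{r=1}^M(b_0+\varepsilon_r)\big(\mathbf 1_{A_r}(i)-\tfrac12\big)\le b_0\Big(N_i-\frac M2\Big)+N_i\le N.$$
The members on duty are assigned to a best method, so their regret is $D_i$.

For 4.3, divide the methods into $m'$ blocks of size $m$. On each block $r$ simulate the collective for $\mathcal G$, and call its virtual members $V_{r,g}$. District $g$ runs the collective for $\mathcal F$ with $V_{1,g},\dots,V_{m',g}$ as its methods. At a given time, let $r$ be a block containing a best method. For all $g$ in some $\mathcal G$-coalition, $V_{r,g}$ trails this method by at most $B$. In each such district, the members of some $\mathcal F$-coalition trail $V_{r,g}$ by at most $B'$. QED

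We apply this to two kinds of constitution. Under a *weighted majority rule*, a coalition wins if it has more than half of the total weight. Under a *$T$-tier majority rule*, the members are the leaves of a rooted tree of height $T\ge1$. A coalition carries its own leaves, and it carries an inner node if it carries more than half of that node's children. It wins if it carries the root (cf. Kumar 1991).

> **Theorem 5** (direct and indirect majorities). Let $m\ge2$.
>
> 5.1. No collective meets a weighted majority rule for $m$ methods.
>
> 5.2. If a collective meets a $T$-tier majority rule for $m$ methods, then $T>\log_2m$.
>
> 5.3. The majority rule on the complete ternary tree of height $2\lceil\log_2m\rceil$ is met for $m$ methods with bound $4\lceil\log_2m\rceil$.

*Proof.* A weighted majority rule has load greater than $1/2$, so 5.1 follows from 4.1.

For 5.2, give the root weight 1 and divide each node's weight equally among its children. By induction on the height, every winning coalition has weight greater than $2^{-T}$. By 4.1, $2^{-T}<1/m$.

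For 5.3, first take three districts of three members, written as pairs $(g,i)\in\{1,2,3\}^2$. The nine coalitions $\{(g,i):g\ne g_0,\ i\ne i_0\}$ all win, and each member belongs to four of them. By 4.2 this two-tier rule is met for two methods with bound 4. Compose $\lceil\log_2m\rceil$ copies of it by 4.3, duplicating methods if $m$ is not a power of 2. QED

So nine members facing two methods can ensure, in every world and at every time, that a majority in a majority of their districts trails the best method by at most four points. No collective of any size can ensure a direct majority of members with vanishing regret rate. The guarantee concerns the members' records. The prediction on which the coalition on duty agrees is a single deterministic method and remains open to Cover's counterexample.

**6. Conclusion and Outlook.** This article has examined what a deterministic collective can guarantee to its individual members, when optimality is understood as strictly as in real-valued games. There are three findings:

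1. The number of members who can be guaranteed optimality is exactly $\lfloor k/m\rfloor$. It is not raised by learning, by fixed schemes of sharing, or by any finite refinement of the possible predictions (secs. 3–4). A justification that covers all members of a finite collective in this framework must therefore be an approximate one, as Schurz's is.

2. Learning does affect which members are optimal. For two methods, the attainable families of coalitions are exactly those of load at most $1/2$, and each of them is attainable with bounded regret (sec. 5).

3. The optimal members cannot be guaranteed a weighted majority. They can be guaranteed an indirect one, and the least number of tiers for this is greater than $\log_2m$ and at most $2\lceil\log_2m\rceil$ (sec. 5).

For three or more methods I have not characterized the attainable families. Theorem 4 gives a necessary condition and a way of constructing examples, and it remains open whether load at most $1/m$ is sufficient.
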